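\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\cn}{\operatorname{cn}}
\newcommand{\crk}{\operatorname{cr}}
\newcommand{\Exit}{\texttt{exit}\ }
\newcommand{\Loop}{\texttt{loop}\ }

\title{Directed Width of Flow Graphs with Applications to Goto Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Control-flow graphs of goto-free programs with single-level breaks are known to have DAG-width at most three. We prove a converse, and show that directed width governs the cost of removing the gotos from an arbitrary program. The new program must execute the same statements and tests in the same order, and it may return from anywhere. We measure a flow graph after merging vertices of identical behaviour.

First, the number of loops that one break must be able to leave (the level in Kosaraju's hierarchy) lies between $\kappa-2$ and $2\kappa$, where $\kappa$ is the number of cops needed in the non-monotone DAG-width game. The level is also within three of the least DAG-width of an equivalent flow graph, and each fixed level is decidable in polynomial time. Second, if the level is unrestricted, the smallest goto-free program for a flow graph with $n$ vertices and cycle rank $r$ has between $2^r$ and $n2^r$ instructions. The exact optimum can be computed in time $2^n$ times a polynomial. One auxiliary variable with $q$ values changes the optimum to $2^{\lfloor r/q\rfloor}$, up to a factor $6n^2$.
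\end{abstract}

\section{Introduction}

Goto elimination is the problem of rewriting a flow graph as a program built from sequences, branches and loops. It arises in decompilation and in compiling to languages without jumps. B\"ohm and Jacopini~\cite{BJ} showed that auxiliary variables always make it possible. Peterson, Kasami and Tokura~\cite{PKT} showed that no variables are needed if code may be duplicated and one statement may leave several loops at once.

Both of these resources are needed in the worst case. Kosaraju~\cite{Kos} proved that the programs whose exits leave at most $k$ loops form a strict hierarchy. Kozen and Tseng~\cite{KT} gave a propositional account of this result, and ten Cate and Kapp\'e~\cite{CK} showed that no finite set of regular control operations expresses all deterministic control flow. As for duplication, also called \emph{node splitting}, compilers rely on heuristics~\cite{JC,UM}. Carter, Ferrante and Thomborson~\cite{CFT} proved that the complete graph on $n$ vertices must grow to $2^{n-1}$ vertices. Worst-case trade-offs between size and running time appear in~\cite{LED}.

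These lower bounds concern specially chosen graphs, and do not say what a \emph{given} program costs. At the bottom of the hierarchy there is Kosaraju's criterion for while programs, that no loop has two exits~\cite{Kos}. We know of no earlier characterization or decision procedure for arbitrary levels, and of no characterization of the necessary duplication.

A clue comes from graph width. Thorup~\cite{Tho} bounded the treewidth of structured control-flow graphs. Biedl, Fischmeister and Kumar~\cite{BFK} argued that a directed measure suits these graphs better, and proved that their DAG-width is at most three. Their proof reads a program as a strategy in a cops and robber game: the cops stand on the entry and the exit of the current loop. This suggests asking whether every winning strategy can be read as a program.

\paragraph{Contribution}
We show that it can, at the price of a factor two, and we determine both costs for every flow graph. Equivalence means executing the same statements and tests in the same order, and \texttt{return} is allowed anywhere, as in~\cite{BFK}. Let $G$ have $n$ vertices, no two with the same behaviour. This can be arranged in polynomial time.
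\begin{enumerate}
\item The least exit level $\lev(G)$ of an equivalent program satisfies
\[\cn(G)-2\le\lev(G)\le 2\cn(G),\]
where $\cn$ is the cop number in the DAG-width game without monotonicity. The level is also within three of the least DAG-width, and of the least treewidth, of an equivalent flow graph (Theorem~\ref{thm:level}). So, up to equivalence, bounded DAG-width is the same as being structured with bounded exits.
\item For fixed $k$, one can decide in polynomial time whether $\lev(G)\le k$. If so, one can find a smallest program of level at most $k$, represented with shared subterms (Theorem~\ref{thm:decide}).
\item With unrestricted level, the least number $\size(G)$ of instructions obeys an exact recurrence. This solves optimal node splitting in time $2^n$ times a polynomial (Theorem~\ref{thm:exact}). In terms of the cycle rank,
\[2^{\crk(G)}\le\size(G)\le n\,2^{\crk(G)}.\]
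With one auxiliary variable of $q$ values the optimum lies between $2^{\lfloor\crk(G)/q\rfloor}$ and $6n^2\,2^{\lfloor\crk(G)/q\rfloor}$ (Theorem~\ref{thm:size}). Up to polynomial factors, each Boolean flag therefore takes a square root of the blow-up.
\end{enumerate}
The bound of~\cite{CFT} is the case of the complete graph. If tests have no side effects and may be repeated, each level is still decidable. For a fixed number of predicates the level is then still linearly related to the cop number (Theorem~\ref{thm:pure}).

There are two close analogies. Berwanger and Gr\"adel~\cite{BG} relate entanglement to the number of fixed-point variables needed to describe a graph. Eggan~\cite{Egg} and McNaughton~\cite{McN} relate cycle rank to star height, and Gruber and Holzer~\cite{GH} deduce lower bounds on the length of regular expressions. Our lower bound on size follows their plan.

\paragraph{Outline}
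Section~\ref{sec:prelim} fixes the model and recalls the width measures. Section~\ref{sec:level} treats the exit level and Section~\ref{sec:size} the program size. Open problems are in Section~\ref{sec:concl}, and the appendix treats tests without side effects.

\section{Preliminaries}\label{sec:prelim}

\subsection{Flow Graphs and Programs}

Every \emph{instruction} has an arity, its number of outcomes. A statement has arity one, a test two, a multiway branch more, and \texttt{return} zero.

\begin{definition}
A \emph{flow graph} $G$ has a finite vertex set $V$ and a start vertex $s$. Each vertex $v$ carries an instruction, of arity $d$ say, and has edges to successors $v\cdot1,\dots,v\cdot d$. All vertices are reachable from $s$. The \emph{behaviour} of $v$ is the ordered tree of instructions obtained by unfolding $G$ from $v$. Two flow graphs are \emph{equivalent} if their start vertices have the same behaviour.
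\end{definition}

We write $n=|V|$, and $|G|$ for the length of the input. A flow graph is \emph{minimal} if distinct vertices have distinct behaviours, for instance if they carry distinct instructions. Automaton minimization finds the minimal equivalent of a flow graph in polynomial time. In a minimal graph we identify vertices with their behaviours, so that every subtree of a vertex is a vertex. Paths may repeat vertices, and logarithms have base two.

\emph{Programs} are given by the grammar
\[P::=\Exit i\ \mid\ a(P_1,\dots,P_d)\ \mid\ P;Q\ \mid\ \Loop P .\]
Here $a(P_1,\dots,P_d)$ executes $a$ and continues with $P_j$ on outcome $j$, and $\Loop P$ repeats $P$ forever. The statement $\Exit i$ leaves the $i$ innermost enclosing loops, so $\Exit0$ does nothing. The \emph{level} of a program is the largest such $i$ (zero if there is none). Its \emph{size} is the number of occurrences of instructions.

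Let $P$ have level at most $k$, and let $c=(c_0,\dots,c_k)$ be a tuple of trees. We define $P[c]$ as the tree of instructions executed by $P$, completed as follows. Where $P$ finishes normally, attach $c_0$. Where it leaves $i\ge1$ loops surrounding it, attach $c_i$. Where it runs forever without a further instruction, attach a special leaf $\bot$, which occurs in no behaviour. Then
\begin{align*}
(\Exit i)[c]&=c_i,\\
a(P_1,\dots,P_d)[c]&=a(P_1[c],\dots,P_d[c]),\\
(P;Q)[c]&=P[Q[c],c_1,\dots,c_k],\\
(\Loop P)[c]&=P[(\Loop P)[c],c_0,\dots,c_{k-1}].
\end{align*}
We call $P$ \emph{equivalent} to $G$ if $P[\bot,\dots,\bot]$ is the behaviour of $s$. Let $\lev(G)$ and $\size(G)$ be the least level and the least size of such a program. The flow graph of such a program has its reachable instruction occurrences as vertices.

\begin{definition}
A digraph with a set $S$ of \emph{entries} is \emph{reducible} if, for every strongly connected vertex set $M$, all paths from $S$ that meet $M$ meet it first in the same vertex. This vertex is the \emph{header} of $M$.
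\end{definition}

For flow graphs we take $S=\{s\}$, which gives the usual notion~\cite{HU}. It is classical that a flow graph is the flow graph of some program if and only if it is reducible~\cite{PKT,Ram}. Hence $\size(G)$ is the least number of vertices of a reducible flow graph equivalent to $G$.

\subsection{Cops and Robbers Game}

A position is a pair $(X,r)$, where $X\subseteq V$ holds the cops and $r\notin X$ holds the robber. Initially $X=\emptyset$ and the robber chooses $r$. In each round the cops announce a set $X'$. The robber then runs along a directed path of $G-(X\cap X')$, possibly of length zero, to a vertex outside $X'$. He is caught if he cannot. The \emph{cop number} $\cn(G)$ is the least $K$ such that the cops can force a capture using sets of at most $K$ vertices.

Let $R(X,r)$ be the set of vertices reachable from $r$ in $G-X$. A strategy is \emph{monotone} if this set never gains a vertex during a play.

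\begin{theorem}[Berwanger et al.~\cite{BDHKO}]\label{thm:dag}
A digraph has DAG-width at most $K$ if and only if $K$ cops have a monotone winning strategy. A digraph whose underlying graph has treewidth $t$ has DAG-width at most $t+1$.
\end{theorem}

The cop number can be strictly smaller than the DAG-width~\cite{KO}.

For $U\subseteq V$, let $N^+(U)$ be the set of successors of vertices of $U$, and put $\partial U=N^+(U)\setminus U$. Since $|\partial U|=|U\cup N^+(U)|-|U|$, and the first term is a coverage function, we have
\begin{equation}\label{eq:sub}
|\partial(U\cap W)|+|\partial(U\cup W)|\le|\partial U|+|\partial W|.
\end{equation}

\subsection{Cycle Rank}

Define $\rho$ on digraphs as follows. The empty digraph has $\rho=0$. If $D$ is strongly connected, possibly a single vertex, then $\rho(D)=1+\min_h\rho(D-h)$. We call a minimizing $h$ \emph{optimal}. Otherwise $\rho(D)$ is the maximum over the strong components. For a vertex set, $\rho$ refers to the induced subgraph.

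Deleting a vertex never increases $\rho$ and decreases it by at most one. The \emph{cycle rank}~\cite{Egg}, with self-loops ignored, is $\crk(G)=\rho(G)-1$. On symmetric digraphs $\rho$ is the treedepth.

\section{Cops and Robbers on Arbitrary Flow Graphs}\label{sec:level}

\subsection{Describing a Program by its Exits}

An equivalent program may be much larger than $G$. However, each of its parts can be described by the vertices of $G$ at which it starts and ends.

Fix $k$. A \emph{task} is a pair $(v;c)$ with $v\in V$ and $c\in(V\cup\{\bot\})^{k+1}$. A program is \emph{active} if it executes an instruction before it finishes or exits. A program $P$ of level at most $k$ \emph{solves} $(v;c)$ if it is active and $P[c]=v$, where vertices stand for their behaviours.

We derive tasks by three rules. A vertex $u$ is \emph{available} for $c$ if it occurs in $c$ or $(u;c)$ has been derived.
\begin{description}
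\item[(Ins)] If all successors of $v$ are available for $c$, derive $(v;c)$.
\item[(Seq)] If $(v;x,c_1,\dots,c_k)$ has been derived and the vertex $x$ is available for $c$, derive $(v;c)$.
\item[(Loop)] If $(v;v,c_0,\dots,c_{k-1})$ has been derived, derive $(v;c)$.
\end{description}
The \emph{cost} of a derivation tree is its number of uses of (Ins).

\begin{lemma}\label{lem:rules}
A derivation of cost $m$ yields a program of size $m$ that solves its task. Conversely, if $G$ is minimal, a task solved by a program of size $m$ has a derivation of cost at most $m$.
\end{lemma}

\begin{proof}
Translate an occurrence $u=c_i$ into $\Exit i$, and the three rules into $a(P_1,\dots,P_d)$, $P;Q$ and $\Loop P$. Only the last needs comment. Both $v$ and $(\Loop P)[c]$ satisfy $z=P[z,c_0,\dots,c_{k-1}]$. As $P$ is active, two solutions that agree to some depth agree to the next depth. So they are equal.

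For the converse, let $P$ solve $(v;c)$ and use induction on the length of its text. Note that if $Q$ is not active and $Q[c]$ is a vertex, then this vertex occurs in $c$.

If $P=a(P_1,\dots,P_d)$, then $P_j[c]=v\cdot j$. So each successor is available, and (Ins) applies.

Let $P=P_1;Q$. If $P_1$ is not active, it must finish normally, and $Q$ alone solves the task. If $P_1$ is active and never finishes normally, then $P_1$ alone solves it. Otherwise $x=Q[c]$ is a subtree of $v$, hence a vertex. Then $P_1$ solves $(v;x,c_1,\dots,c_k)$ and $x$ is available, so (Seq) applies.

If $P=\Loop P_1$, then $P_1$ is active and solves $(v;v,c_0,\dots,c_{k-1})$. So (Loop) applies.\qed
\end{proof}

Thus for minimal $G$ we have $\lev(G)\le k$ exactly when $(s;\bot,\dots,\bot)$ is derivable. There are $\tau=n(n+1)^{k+1}$ tasks. Some cheapest derivation repeats no task along a branch, since a repetition can be cut out. Hence $\tau$ rounds of relaxing all rules find the cheapest derivations. The costs have $O(\tau\log|G|)$ bits. This proves:

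\begin{theorem}\label{thm:decide}
Given a flow graph $G$ and $k\ge0$, one can decide in time $|G|^{O(k+1)}$ whether $\lev(G)\le k$. If so, one can compute in the same time a smallest equivalent program of level at most $k$, represented with shared subterms.
\end{theorem}

The algorithm also covers the convention that there is no \texttt{return} and a program stops only at the end of its text. Forbid (Ins) at the final vertex \texttt{stop}, and ask whether $s$ is available for $(\texttt{stop},\bot,\dots,\bot)$.

\subsection{From Programs to Strategies}

The next lemma adapts the strategy of~\cite{BFK}. The difference is that the cops play on $G$, which need not be the flow graph of the program.

\begin{lemma}\label{lem:cops}
If $G$ is minimal, then $\cn(G)\le\lev(G)+2$.
\end{lemma}

\begin{proof}
Let $k=\lev(G)$. For a task $(v;c)$, let $C$ be the set of vertices in $c$. The \emph{territory} $Z(v;c)$ consists of the vertices outside $C$ that are reached from $v$ by a path avoiding $C$ after its first vertex. The robber cannot leave it while the cops stay on $C$.

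We show by induction on a derivation of $(v;c)$ that $k+2$ cops win if they occupy $C$ and the robber is in $Z(v;c)$. This suffices, as $Z(s;\bot,\dots,\bot)=V$.

Keep the cops on $C$. Land one more on $x$ if the last rule is (Seq), and on $v$ otherwise. Suppose the robber survives at $r\in Z(v;c)$, and take a path from $v$ to $r$ that witnesses this.
\begin{itemize}
\item For (Ins), we have $r\ne v$. The second vertex $u$ of the path is outside $C$, so $(u;c)$ is a premise and $r\in Z(u;c)$.
\item For (Seq), suppose the path contains $x$ after its first vertex. Then $x\notin C$, so $(x;c)$ is a premise and $r\in Z(x;c)$. Otherwise $r\in Z(v;x,c_1,\dots,c_k)$.
\item For (Loop), the part of the path from its last visit to $v$ shows that $r\in Z(v;v,c_0,\dots,c_{k-1})$.
\end{itemize}
In each case the robber is in the territory of a premise whose tuple is fully occupied. Lift the other cops and apply induction.\qed
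\end{proof}

We also need a treewidth bound in the style of~\cite{Tho}.

\begin{lemma}\label{lem:tw}
Every flow graph $G$ is equivalent to one of treewidth at most $\lev(G)+2$.
\end{lemma}

\begin{proof}
We may assume that $G$ is minimal. Take the flow graph of a program $P$ of level $k=\lev(G)$ obtained from a derivation. For a subprogram $Q$, let $e(Q)$ be the instruction occurrence executed next when control arrives at $Q$. Let $B(Q)$ consist of $e(Q)$ and the occurrences executed next after each of the exits $0,\dots,k$ of $Q$, where these exist.

Give each node $Q$ of the syntax tree the bag $B(Q)$. If $Q=Q_1;Q_2$, add $e(Q_2)$ to it. Between $Q=a(P_1,\dots,P_d)$ and $P_j$, insert the bag $B(Q)\cup\{e(P_j)\}$. All bags have at most $k+3$ elements, and the inserted bags cover the edges.

A vertex that lies in a bag but not in a parent bag is either $e(P)$, or $e(Q')$ for a branch or second operand $Q'$ that is not an exit statement. In these cases it is the leftmost instruction of $P$ or $Q'$, and of no larger subprogram. So each vertex has just one topmost bag, and we have a tree decomposition.\qed
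\end{proof}

\subsection{From Strategies to Programs}

Now let $G$ be any flow graph, and use the rules with $k=K\ge1$. One difficulty is that cops may be lifted in any order, whereas entering a loop always discards the oldest exit. We get around this by rotating the exits. Say that $c$ \emph{holds} a set $Y$ if $Y\subseteq\{c_0,\dots,c_{K-1}\}$.

\begin{lemma}\label{lem:rotate}
Let $c$ hold $Y$, where $|Y|<K$, and let $v\in V$. There is a tuple $c'$ with $c'_0=v$ and $Y\subseteq\{c'_1,\dots,c'_{K-1}\}$ such that $(v;c)$ can be derived from $(v;c')$.
\end{lemma}

\begin{proof}
By (Loop), $(v;c)$ follows from $(v;v,b_1,\dots,b_K)$, where $b_i=c_{i-1}$. Mark one occurrence of each vertex of $Y$ among the $b_i$.

Suppose $b_K$ is marked. By (Seq) the task follows from $(v;b_K,b_1,\dots,b_K)$, and by (Loop) this follows from $(v;v,b_K,b_1,\dots,b_{K-1})$. So we may rotate the list $b$ while its last entry is marked. Some entry is unmarked, so this stops.\qed
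\end{proof}

Write $X\vdash v$ if $v\in X$ or $(v;c)$ is derivable for every $c$ that holds $X$. This property is preserved when $X$ grows. Call $U\subseteq V$ \emph{settled} if $\partial U\vdash u$ for all $u\in U$. If $V$ is settled, then $\lev(G)\le K$ by Lemma~\ref{lem:rules}.

\begin{lemma}\label{lem:settle}
Let $N\subseteq U$ and $|\partial U\cup N|\le K$. Suppose that every vertex of $U\setminus N$ lies in a settled set $W$ with $\partial W\subseteq\partial U\cup N$. Then $U$ is settled.
\end{lemma}

\begin{proof}
For $X=\partial U\cup N$ we have $X\vdash u$ for all $u\in U\cup\partial U$. We show that this stays true as the vertices of $N$ are removed from $X$ one by one. Let $x\in X\cap N$ and $Y=X-x$, and let $c$ hold $Y$.

Apply Lemma~\ref{lem:rotate} with $v=x$. The resulting tuple holds $X$, so all successors of $x$ are available for it, and (Ins) applies. Hence $(x;c)$ is derivable for every $c$ that holds $Y$.

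Now let $u\in U\setminus X$, and let $c'$ be given by Lemma~\ref{lem:rotate} with $v=u$. The tuple $(x,c'_1,\dots,c'_K)$ holds $X$, so $(u;x,c'_1,\dots,c'_K)$ is derivable. The tuple $c'$ holds $Y$, so $(x;c')$ is derivable. By (Seq) we obtain $(u;c')$, and hence $(u;c)$.\qed
\end{proof}

\begin{lemma}\label{lem:mono}
If $G$ has DAG-width $K$, then $\lev(G)\le K$.
\end{lemma}

\begin{proof}
Fix a monotone winning strategy. We show that $U=R(X,r)$ is settled for every position consistent with it, by induction from the end of the plays. Let $X'$ be the next move.

We have $\partial U\subseteq X'$, since otherwise the robber could move to a vertex outside $U$. Put $N=U\cap X'$. The robber can move to any $u\in U\setminus N$, so $W=R(X',u)$ is settled by induction. Also $W\subseteq U$ and $\partial W\subseteq X'$, which gives $\partial W\subseteq\partial U\cup N$. So Lemma~\ref{lem:settle} applies. Finally, $V=R(\emptyset,s)$.\qed
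\end{proof}

This argument fails for a non-monotone strategy. Such a strategy may put a cop behind its current guard and later retreat to it. The program would then exit to a place for which no code has been provided. We remove these retreats by submodular uncrossing, a standard technique in graph searching~\cite{BS}.

\begin{lemma}\label{lem:uncross}
Every flow graph satisfies $\lev(G)\le2\cn(G)$.
\end{lemma}

\begin{proof}
Let $\kappa=\cn(G)$ and $K=2\kappa$. A \emph{search tree} is a finite rooted tree in which each node carries a set $U\subseteq V$ with $|\partial U|\le\kappa$ and has one of two types.
\begin{itemize}
\item A \emph{union node} has at most two children, and their sets cover $U$. In particular, leaves carry the empty set.
\item A \emph{cop node} has one child and a designated vertex $x$. The set of the child covers $U-x$.
\end{itemize}

\emph{Step 1: there is a search tree with $V$ at the root.} We construct one with root set $R(X,r)$ for each position won by $\kappa$ cops, by induction on the number of rounds they need. Let $X'$ be an optimal move, and let $X'\setminus X=\{x_1,\dots,x_p\}$. Put $U_0=R(X\cap X',r)$ and $U_i=U_{i-1}-x_i$. Then $\partial U_i\subseteq X'$ for all $i$.

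The root is a union node with the single child $U_0$. Each $U_{i-1}$ is a cop node with child $U_i$. The set $U_p$ is the union of the sets $R(X',u)$ for $u\in U_p$, and these have search trees by induction. Any union of some of them has its boundary in $X'$, so we can combine them two at a time. The position $(\emptyset,s)$ gives the required tree.

\emph{Step 2: we may assume that the set of each child is contained in that of its parent.} Fix the shape of the tree, and choose the sets so as to minimize first $\sum|\partial U|$ and then $\sum|U|$, keeping $V$ at the root. Suppose a node carries $U$ and its child carries $W\not\subseteq U$. This node is not the root.

Replacing $W$ by $U\cap W$ preserves all covering conditions. So does replacing $U$ by $U\cup W$. If $|\partial(U\cap W)|\le|\partial W|$, the first replacement contradicts our choice. Otherwise $|\partial(U\cup W)|<|\partial U|$ by~\eqref{eq:sub}, and the second one does.

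\emph{Step 3: all sets in this tree are settled.} We apply Lemma~\ref{lem:settle} from the leaves upwards. At a union node we have $U=W_1\cup W_2$, with missing children read as empty sets. Take $N=U\cap(\partial W_1\cup\partial W_2)$. Then $\partial U\cup N=\partial W_1\cup\partial W_2$ has at most $2\kappa$ elements. At a cop node we have $W\subseteq U\subseteq W\cup\{x\}$. Take $N=U\setminus W$. Then $\partial W\subseteq\partial U\cup N$, and the latter set has at most $\kappa+1\le K$ elements.\qed
\end{proof}

Equivalent flow graphs have the same level. So Lemmas~\ref{lem:cops}, \ref{lem:tw}, \ref{lem:mono} and~\ref{lem:uncross}, together with Theorem~\ref{thm:dag}, give the main result of this section.

\begin{theorem}\label{thm:level}
Let $G$ be a minimal flow graph. Let $w$ be the least DAG-width and $t$ the least treewidth of a flow graph equivalent to $G$. Then
\[\cn(G)-2\le\lev(G)\le2\cn(G)\quad\text{and}\quad\lev(G)\le w\le t+1\le\lev(G)+3.\]
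\end{theorem}

In particular, any collection of control structures whose flow graphs have bounded DAG-width can be replaced by loops with exits of bounded level. Also, once code may be duplicated, DAG-width and treewidth differ by at most an additive constant.

\section{Computing the Smallest Structured Program}\label{sec:size}

We now allow any level and minimize the size.

\subsection{An Exact Recurrence}

\begin{definition}
Let $T\subseteq D\subseteq V$. A \emph{cover} of $(D,T)$ is a finite digraph $H$ with entries $S$ and a map $\pi:V(H)\to D$ such that:
\begin{enumerate}
\item $\pi$ maps edges to edges of $G[D]$, and $T\subseteq\pi(S)$;
\item for every vertex $u$ of $H$ and every edge $(\pi(u),v)$ of $G[D]$, there is an edge $(u,u')$ with $\pi(u')=v$.
\end{enumerate}
We say that $u$ lies \emph{over} $\pi(u)$. Let $F(D,T)$ be the least number of vertices of a reducible cover.
\end{definition}

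Note that $F(D,\emptyset)=0$, and that in a smallest cover every vertex is reachable from $S$.

A reducible cover of $(V,\{s\})$ contains a reducible flow graph equivalent to $G$: choose an entry over $s$ and one edge for each outcome of each vertex. Conversely, if $G$ is minimal, every equivalent flow graph is a cover, with $\pi$ mapping a vertex to its behaviour. Hence
\[\size(G)\le F(V,\{s\}),\quad\text{with equality if $G$ is minimal.}\]

\begin{lemma}\label{lem:sum}
For a strong component $C$ of $G[D]$, let $T_C$ be the set of vertices in which paths of $G[D]$ from $T$ first meet $C$. Then $F(D,T)=\sum_CF(C,T_C)$.
\end{lemma}

\begin{proof}
Take smallest reducible covers $H_C$ of the pairs $(C,T_C)$, and form their disjoint union, keeping all entries. Let $u\in H_C$, and let $(\pi(u),v)$ be an edge into another component $C'$. Then $v\in T_{C'}$, and we join $u$ to an entry of $H_{C'}$ over $v$. This gives a cover of $(D,T)$. Each strongly connected set lies in one $H_C$, and paths arrive in $H_C$ only at its entries. So the cover is reducible.

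Conversely, let $H$ be a smallest reducible cover of $(D,T)$. Let $H_C$ be its part over $C$. As entries take the vertices that lie in $S$ or have a predecessor outside $H_C$. By lifting paths from $T$ we see that $H_C$ covers $(C,T_C)$. A path that leaves $H_C$ never returns. So each entry is reached from $S$ by a path that meets $H_C$ only in its last vertex, and therefore $H_C$ is reducible.\qed
\end{proof}

For a strongly connected set there is an obvious construction. Choose a vertex $h$ as header, and use one copy of the rest before the first visit to $h$ and another copy afterwards. The next lemma shows that no other method does better. The best header need not belong to $T$.

\begin{lemma}\label{lem:peel}
If $G[C]$ is strongly connected and $\emptyset\ne T\subseteq C$, then
\[F(C,T)=1+\min_{h\in C}\Bigl(F(C-h,\,T-h)+F\bigl(C-h,\,N^+(h)\cap(C-h)\bigr)\Bigr).\]
\end{lemma}

\begin{proof}
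Given $h$, take smallest reducible covers $H_1$ and $H_2$ of the two pairs on the right. Add a vertex $\hat h$ over $h$. Give it an incoming edge from every vertex over a predecessor of $h$, possibly including itself. Give it an edge to every entry of $H_2$ over a successor of $h$. With $\hat h$ and the entries of $H_1$ as entries, we obtain a cover of $(C,T)$.

Let $M$ be strongly connected. If $M\subseteq H_1$, then paths to $M$ stay in $H_1$. If $\hat h\in M$, then $M$ avoids $H_1$ and is first met in $\hat h$. Otherwise $M\subseteq H_2$. Then a path to $M$, after its last visit to $\hat h$, is a path in $H_2$ from an entry of $H_2$. So the cover is reducible.

Conversely, let $H$ be a smallest reducible cover of $(C,T)$. Let $L$ be a strong component of $H$ that no edge leaves. Let $\hat h$ be its header and $h=\pi(\hat h)$. Every vertex outside $L$ is reached from $S$ without meeting $L$. Hence all edges into $L$ end in $\hat h$. Also $S\cap L\subseteq\{\hat h\}$. Put
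\[H_1=H-L-\pi^{-1}(h),\qquad H_2=H[L]-\pi^{-1}(h).\]
The entries of $H_1$ are its vertices in $S$, and those of $H_2$ are its successors of $\hat h$.

An edge that leaves $H_1$ or $H_2$ ends over $h$. So these graphs cover the two pairs in the statement. The graph $H_1$ is reducible, being a subgraph of $H$ with fewer entries. So is $H_2$: any path from one of its entries can be prefixed by a path from $S$ to $\hat h$ that avoids $H_2$. The two graphs are disjoint and omit $\hat h$, which gives the lower bound.\qed
\end{proof}

Evaluate $F(V,\{s\})$ by applying the two lemmas alternately, storing the values found. We claim that every pair $(C,T)$ passed to Lemma~\ref{lem:peel} has the following form. For some $X\subseteq V$, the set $C$ is a strong component of $G-X$. Moreover $T$ is the set of vertices in which paths of $G-X$ from $A$ first meet $C$, where $A$ is $\{s\}$ or the successor set of one vertex.

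This holds initially with $X=\emptyset$. When $h$ is chosen, add it to $X$. Keep $A$ for the first term, and take $A=N^+(h)$ for the second. The claim is preserved because a path of $G-X$ between two vertices of $C$ stays in $C$. So there are at most $2^nn(n+1)$ such pairs, and all values are below $2^n$. We obtain:

\begin{theorem}\label{thm:exact}
For a flow graph $G$ with $n$ vertices, $\size(G)$ and a smallest equivalent reducible flow graph can be computed in time $2^n|G|^{O(1)}$.
\end{theorem}

The output itself can have $2^{n-1}$ vertices. So for constructing it, this worst-case bound is optimal up to the polynomial factor.

\subsection{Cycle Rank and Auxiliary Variables}

Now allow a variable $f$ with values in $\{1,\dots,q\}$, initially $1$. It is used by two kinds of \emph{auxiliary} instructions: assignments $f:=j$, and a $q$-way branch on $f$. A flow graph $H$ with such instructions runs through \emph{configurations}, which are pairs of a vertex and a value.

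We say that $H$ \emph{simulates} $G$ if it never runs forever through auxiliary instructions alone, and its tree of ordinary instructions is the behaviour of $s$. Let $\size_q(G)$ be the least number of vertices, auxiliary ones included, of a reducible flow graph that simulates $G$. Having $b$ Boolean flags corresponds to $q=2^b$ values.

\begin{lemma}\label{lem:log}
A reducible flow graph $H$ with $m$ vertices has $\rho(H)\le1+\log m$.
\end{lemma}

\begin{proof}
It suffices to find, in each strongly connected set $C$, a vertex whose removal leaves strong components of size at most $|C|/2$.

Recall that $z$ \emph{dominates} $u$ if every path from the start to $u$ contains $z$. This is a partial order. Choose a vertex $z$ that dominates more than half of $C$ and dominates no other vertex with this property. Suppose that $M\subseteq C-z$ is strongly connected and $|M|>|C|/2$. Its header $h\ne z$ dominates all of $M$. Some $u\in M$ is dominated by $z$. Every path to $h$ extends inside $M$ to $u$, so $z$ dominates $h$. This contradicts the choice of $z$. The case $M=C$ shows also that $z\in C$.\qed
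\end{proof}

The second half of the next proof is McNaughton's argument~\cite{McN}.

\begin{lemma}\label{lem:lift}
If $G$ is minimal and $H$ simulates $G$ with $q$ values, then $\rho(G)\le q\,\rho(H)$.
\end{lemma}

\begin{proof}
Let $\hat H$ be the digraph of reachable configurations. Each of its strong components projects into one of $H$. Deleting a vertex of $H$ corresponds to deleting at most $q$ configurations. So $\rho(\hat H)\le q\,\rho(H)$ by induction.

Map each configuration $u$ to its tree of ordinary instructions, which is a vertex $\pi(u)$ of $G$. For each edge $(\pi(u),v)$ there is a path from $u$ to a configuration over $v$ whose earlier configurations all lie over $\pi(u)$. In particular $\pi$ is onto.

Let $C\subseteq V$ be strongly connected. Call a non-empty set $L\subseteq\pi^{-1}(C)$ \emph{closed over $C$} if no edge leads from $L$ to $\pi^{-1}(C)\setminus L$. We show by induction on $|C|$ that then $\rho(C)\le\rho(L)$. Taking $L=\pi^{-1}(C)$ for each strong component $C$ proves the lemma.

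Passing to a sink strong component, we may assume that $L$ is strongly connected. Lifting paths of $G[C]$ gives $\pi(L)=C$. Let $z$ be optimal for $L$. For each strong component $C'$ of $C-\pi(z)$, the set $L\cap\pi^{-1}(C')$ is closed over $C'$ and omits $z$. Hence $\rho(C')\le\rho(L-z)=\rho(L)-1$, and so $\rho(C)\le\rho(L)$.\qed
\end{proof}

For the upper bound we use the familiar device of entering several vertices through one branch on $f$. What matters is which vertices are grouped together.

\begin{lemma}\label{lem:batch}
Every flow graph $G$ is simulated, with $q$ values, by a flow graph $G'$ with at most $3n$ vertices and $\crk(G')\le\lceil\rho(G)/q\rceil+\log n$.
\end{lemma}

\begin{proof}
We partition $V$ into \emph{batches}, treating each strong component $C$ separately. Delete an optimal vertex of $C$. If a strong component with more than $|C|/2$ vertices remains, delete an optimal vertex of that component. Continue until no such component remains or $q$ vertices have been deleted. The deleted vertices form a batch $B$. Recurse on the strong components of $C-B$.

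Each of these components has at most $|C|/2$ vertices, or has $\rho$ at most $\rho(C)-q$. By induction, the number $p(C)$ of levels of this recursion satisfies
\[p(C)\le\lceil\rho(C)/q\rceil+\log|C|.\]

For each batch $B$, add a branch $z_B$ on $f$ whose $j$th outcome leads to the $j$th vertex of $B$. Unused outcomes lead to any vertex of $B$. For the $j$th vertex $v$, add an assignment $a_v$ of $f:=j$ with successor $z_B$. Redirect all original edges into $v$ to $a_v$, and start at $a_s$. The result $G'$ simulates $G$.

For a component $C$ arising in the recursion, let $C^*$ be $C$ together with the new vertices of its batches. Let $B$ be its first batch. In $C^*-z_B$, the vertices $v$ and $a_v$ with $v\in B$ lie on no cycle. Let $C_1,C_2,\dots$ be the strong components of $C-B$. Edges between different sets $C_i^*$ come from edges between the sets $C_i$, so every remaining cycle lies in a single $C_i^*$. By induction, $\rho(C^*)\le p(C)+1$. In the same way, every cycle of $G'$ lies in $C^*$ for one strong component $C$ of $G$.\qed
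\end{proof}

We can now put the bounds together. Note that $\lceil\rho(G)/q\rceil=\lfloor\crk(G)/q\rfloor+1$.

By Lemmas~\ref{lem:log} and~\ref{lem:lift}, a reducible flow graph that simulates a minimal $G$ has at least $2^{\lfloor\crk(G)/q\rfloor}$ vertices. The case $q=1$ includes all equivalent reducible flow graphs.

In the other direction, $F(D,T)\le|D|\,2^{\rho(D)-1}$ holds in every flow graph. This follows by induction from Lemmas~\ref{lem:sum} and~\ref{lem:peel}, since an optimal $h$ gives
\[F(C,T)\le1+2(|C|-1)\,2^{\rho(C)-2}\le|C|\,2^{\rho(C)-1}.\]
Apply this bound to $G$, and to the graph $G'$ of Lemma~\ref{lem:batch} with its auxiliary instructions treated as ordinary ones. The result is:

\begin{theorem}\label{thm:size}
Let $G$ be a minimal flow graph with $n$ vertices and cycle rank $r$. Then, for every $q\ge1$,
\[2^r\le\size(G)\le n\,2^r\qquad\text{and}\qquad2^{\lfloor r/q\rfloor}\le\size_q(G)\le6n^2\,2^{\lfloor r/q\rfloor}.\]
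The upper bounds hold without minimality.
\end{theorem}

Both bounds on $\size(G)$ are attained. A minimal acyclic graph has $r=0$ and size $n$. A minimal complete graph has $r=n-1$, and Lemma~\ref{lem:peel} gives size $2^{n-1}$.

\begin{corollary}
If $\cn(G)\le\kappa$, in particular if $G$ has DAG-width at most $\kappa$, then $\size(G)\le n(2n)^\kappa$ and $\size_\kappa(G)\le6n^3$.
\end{corollary}

\begin{proof}
Let $C$ be strongly connected. Suppose that for every set $X$ of at most $\kappa$ vertices, $C-X$ has a strong component of more than $|C|/2$ vertices. Any two of these components meet, so the robber could stay in them forever. Hence some $\kappa$ vertices halve $C$. This gives $\rho(G)\le\kappa(\lfloor\log n\rfloor+1)$, and Theorem~\ref{thm:size} applies.\qed
\end{proof}

\begin{corollary}
Let $0<\varepsilon<1$, and allow instructions of any arity. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates $\size(G)$ within a factor $2^{n^{1-\varepsilon}}$.
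\end{corollary}

\begin{proof}
The treedepth $\delta$ of a graph $\Gamma$ is the least height, counted in vertices, of a rooted forest in which adjacent vertices of $\Gamma$ are ancestor and descendant. Computing it for connected $\Gamma$ is NP-hard~\cite{Pot}.

Let $\Gamma$ have $\nu$ vertices. Replace each by a clique of size $t=\nu^{\lceil2/\varepsilon\rceil}$, and join adjacent cliques completely (compare~\cite{BGHK}). The new graph clearly has treedepth at most $t\delta$. Conversely, in any forest for it each clique lies on a chain. The lowest vertices of the cliques induce a copy of $\Gamma$, so some root path contains $\delta$ of them, and hence $t\delta$ vertices.

Direct each edge both ways and give each vertex its own instruction. This yields a minimal flow graph with $n=t\nu$ and cycle rank $t\delta-1$. By Theorem~\ref{thm:size}, an estimate would determine $t\delta$ up to an error of $n^{1-\varepsilon}+\log n+1$. For large $\nu$ this is less than $t/2$, so it would determine $\delta$.\qed
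\end{proof}

\section{Conclusion}\label{sec:concl}

The small width of structured programs has a converse. For a minimal flow graph, the cop number determines the necessary exit level up to a factor two and an additive constant. The cycle rank determines the necessary size up to a factor $n$, and it also determines, up to a polynomial factor, how much an auxiliary variable saves.

Several questions remain. We do not know whether the factor two in Theorem~\ref{thm:level} is needed. The recurrence for $\size(G)$ can be evaluated in polynomial space, and we have shown NP-hardness, but the exact complexity is open. Finally, Theorem~\ref{thm:decide} computes the least size at a fixed level without describing it by a width measure. Is there a single measure that captures the trade-off between level and size?

\appendix

\section{Tests without Side Effects}

So far every evaluation of a test was part of the behaviour. In the propositional setting of~\cite{KT}, a program may instead inspect its predicates as often as it likes. We model this as follows. With $b$ predicates, every instruction has arity zero or $d=2^b$, and its outcome is the new truth assignment. Programs gain a statement $\texttt{case}(P_1,\dots,P_d)$. It executes no instruction and continues with $P_j$, where $j$ is the most recent outcome. We still compare all runs, finite or infinite. We fix the initial assignment, since different initial assignments can be treated separately and combined by a \texttt{case}.

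A tuple $c$ now consists of \emph{rows} $c_0,\dots,c_k\in(V\cup\{\bot\})^d$. The tree $P[j;c]$ is obtained by starting $P$ with assignment $j$, and attaching $c_\ell(i)$ where it takes exit $\ell$ with assignment $i$. A program of level at most $k$ solves the task $(j,v;c)$ if it is active when started with $j$ and $P[j;c]=v$. The pair $(i,u)$ is available for $c$ if $u=c_\ell(i)$ for some $\ell$, or $(i,u;c)$ has been derived. We derive $(j,v;c)$ in three cases.
\begin{description}
\item[(Ins$'$)] Every pair $(i,v\cdot i)$ is available for $c$.
\item[(Seq$'$)] For some row $x$, the task $(j,v;x,c_1,\dots,c_k)$ has been derived, and $(i,x(i))$ is available for $c$ whenever $x(i)\ne\bot$.
\item[(Loop$'$)] For some row $h$ with $h(j)=v$, and $c'=(h,c_0,\dots,c_{k-1})$, the task $(j,v;c')$ has been derived. Moreover, whenever $h(i)\ne\bot$, either $h(i)=c_\ell(i)$ for some $\ell<k$, or $(i,h(i);c')$ has been derived.
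\end{description}

\begin{lemma}
If $G$ is minimal, a task is derivable if and only if some program solves it.
\end{lemma}

\begin{proof}
Translate (Ins$'$) as before. Translate (Seq$'$) into $P;\texttt{case}(Q_1,\dots,Q_d)$ and (Loop$'$) into $\Loop\texttt{case}(Q_1,\dots,Q_d)$. Here $Q_i$ is the exit statement or program supplied by the premise for $i$. Indices whose entry is $\bot$ never arise, since no behaviour contains $\bot$, and for them $Q_i$ is arbitrary. For the other indices, the trees of the loop and the vertices $h(i)$ solve the same system of equations. Each right-hand side is constant or begins with an instruction, so the solution is unique.

Conversely, let $P$ solve $(j,v;c)$, and use induction on $P$. An instruction is treated as in Lemma~\ref{lem:rules}. For a \texttt{case}, pass to its $j$th branch.

Let $P=P_1;Q$. If $P_1$ is not active on $j$, pass to $Q$. Otherwise put $x(i)=Q[i;c]$ if this tree is a vertex, and $x(i)=\bot$ if not. Any tree that is actually attached is a subtree of $v$, so $P_1$ solves $(j,v;x,c_1,\dots,c_k)$. If $x(i)\ne\bot$, then on $i$ the program $Q$ is active or takes an exit at once. So (Seq$'$) applies.

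Let $P=\Loop P_1$. Put $h(i)=P[i;c]$ if this is a vertex, and $h(i)=\bot$ if not. For $h(i)\ne\bot$ we get $P_1[i;c']=h(i)$ in the same way. On such an $i$ the body cannot finish normally without executing an instruction, as the loop would then diverge. So it is active or leaves the loop at once, and on $j$ it is active. Hence (Loop$'$) applies.\qed
\end{proof}

There are $|G|^{O(d(k+1))}$ instances of the rules, so the derivable tasks can be computed within this time.

The proof of Lemma~\ref{lem:cops} also carries over, with $C$ the set of all vertices in $c$. Rule (Ins$'$) is treated as before. For (Seq$'$), land extra cops on the whole row $x$. If the witnessing path meets some $x(i)$ after its first vertex, then $x(i)\notin C$ and we use the premise $(i,x(i);c)$. Otherwise we use the first premise. For (Loop$'$), land extra cops on the row $h$, and consider the last vertex of the path that lies in $h$. It is either the first vertex $v$ or a vertex $h(i)\notin C$. In both cases it has a premise with tuple $c'$ whose territory contains the robber. At most $d(k+2)$ cops are used. Finally, Lemma~\ref{lem:uncross} applies unchanged, since a program need not use \texttt{case}. We have shown:

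\begin{theorem}\label{thm:pure}
Let $G$ be a minimal flow graph whose instructions have arity zero or $d$, and let $\ell$ be the least level of an equivalent program that may use \textnormal{\texttt{case}}. Then
\[\cn(G)/d-2\le\ell\le2\cn(G),\]
and one can decide in time $|G|^{O(d(k+1))}$ whether $\ell\le k$.
\end{theorem}

\end{document}
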